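\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}[section]

\title{A Counting Proof that Linear Regret Implies\\ Stability of Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret compares a controller with the best inputs in hindsight, while stability describes its closed loop in the absence of disturbances. Karapetyan, Tsiamis, Balta, Iannelli and Lygeros linked the two by showing that a linear state feedback with linear regret under bounded adversarial disturbances is asymptotically stabilizing. In this work, we give a short direct proof of their theorem: the adversary amplifies the state whenever it is small, and we count how often this happens. As in the original argument, the stage costs obey upper and lower bounds by powers of the norm, and some exponentially stabilizing feedback has a cost dominated by its state, for instance because its gains are bounded. The original non-chaos and full rank assumptions are not needed, and the proof gives exponential decay from each fixed initial time. We also recover the converse for bounded input bounded state stable loops with bounded gains, and the equivalence of linear regret and stability for stabilizable time-invariant systems.
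\end{abstract}

\section{Introduction}

A controller that acts without knowing future disturbances can be judged in two ways. Online learning asks how much more it pays over a horizon $T$ than a benchmark with hindsight, and calls the difference regret. Control theory asks whether the closed loop is stable. Regret bounds are available for linear quadratic control \citep{cohen2018} and for adversarial disturbances acting on linear time-invariant (LTI) \citep{agarwal2019} and linear time-varying (LTV) \citep{gradu2020} systems. It is therefore useful to know when such a bound already certifies stability.

For nonlinear systems without noise, this question is studied in \citep{nonhoff2022}. For LTV systems with bounded disturbances, the main theorem of \citet[Theorem 3.3]{karapetyan2022} states that a linear state feedback with linear regret is asymptotically stabilizing. Its proof, the only one we are aware of, is by contradiction. A full rank assumption reduces the claim to the initial time zero, and a non-chaos assumption leaves two possible behaviours of the state transition matrix. Each is ruled out with its own disturbance signal and an application of the Stolz--Ces\`aro theorem. The LTI case is then treated by a separate eigenvector argument.

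We replace these steps by one observation. Linear regret bounds the state on average, so the state is below a fixed threshold at least half of the time. Below that threshold, a bounded disturbance is strong enough to multiply the state by a fixed factor $q>1$. An adversary who always does so multiplies the free response by at least about $q^{T/2}$. The resulting state is still only polynomially large, so the free response decays exponentially.

Several ingredients are known. The passage from regret to a bound on the cost is that of \citep{karapetyan2022}. Deducing stability from the response to test inputs goes back to \citet{perron1930} and \citet{li1934}. Inputs parallel to a free response are a standard tool in that theory, see e.g.\ \citep{lupa2017}, and are also used in \citep{karapetyan2022}. Viewing a disturbance as a small state feedback is familiar from input-to-state stability \citep{sontag1995}. Our contribution is the threshold rule and the count, which need only an average bound on the state. No result from these works is used in the proofs.

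For stage costs bounded by powers of the norm (Assumption \ref{as:cost}), we show the following:
\begin{enumerate}[(a)]
\item For LTV systems that admit an exponentially stabilizing feedback whose cost is dominated by its state (Assumption \ref{as:dyn}), linear regret implies asymptotic stability, with exponential decay from each fixed initial time. Conversely, a policy with bounded gains and a bounded input bounded state (BIBS) stable closed loop has linear regret.
\item For stabilizable LTI systems, a constant gain has linear regret exactly when it is asymptotically stabilizing.
\end{enumerate}
The conditions on cost domination and on the gains are implicit in the proofs of \citep{karapetyan2022}. We state them explicitly and show by examples that they cannot be dropped.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\rho(\cdot)$ is the spectral radius, and $\mathbb N=\{0,1,2,\dots\}$.

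\section{Problem Setup}

\subsection{Preliminaries}

The plant and its cost over a horizon $T\ge1$ are
\begin{equation}
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad
J_T(x_0,\boldsymbol u;\boldsymbol w)=\sum_{t=0}^{T}c_t(x_t,u_t),
\label{eq:plant}
\end{equation}
with $x_t,w_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. We fix $X,W>0$ and a nonempty class $\mathcal C$ of cost sequences $\{c_t\}_{t\in\mathbb N}$. The pair $(x_0,\boldsymbol w)$ is \emph{admissible} if $\|x_0\|\le X$ and $\|w_t\|\le W$ for all $t$.

\textbf{Benchmark Controller:} The benchmark knows all the data in advance and pays $J_T^\star:=\inf_{\boldsymbol u}J_T(x_0,\boldsymbol u;\boldsymbol w)$.

\textbf{Linear Policies:} A policy $\mu$ applies $u_t=-K_tx_t$, with gains that do not depend on past states or inputs. We write $J_T^\mu$ for its cost and $\mathcal R_T(\mu):=J_T^\mu-J_T^\star$ for its regret. Its closed loop is
\begin{equation}
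x_{t+1}=F_tx_t+w_t,\qquad F_t:=A_t-B_tK_t,
\label{eq:loop}
\end{equation}
with state transition matrices $\Phi(t,k):=F_{t-1}\cdots F_k$ for $t>k$ and $\Phi(k,k):=I$.

\begin{definition}\label{def:regret}
(Linear Regret). The policy $\mu$ has linear regret if there are $C_0,C_w>0$ such that $\mathcal R_T(\mu)\le C_0+C_wT$ for all $T\ge1$, all admissible $(x_0,\boldsymbol w)$ and all cost sequences in $\mathcal C$.
\end{definition}

\begin{definition}\label{def:stab}
(Stability). The closed loop \eqref{eq:loop} is
\begin{enumerate}[i.]
\item asymptotically stable if, for all $t_0\in\mathbb N$ and $v\in\mathbb R^n$, the sequence $\Phi(t,t_0)v$ tends to zero (and hence is bounded);
\item BIBS stable if $H:=\sup_{t\ge1}\sum_{k=1}^t\|\Phi(t,k)\|$ is finite;
\item exponentially stable if $\|\Phi(t,k)\|\le d\,\delta^{t-k}$ for all $t\ge k\ge0$, for some $d>0$ and $\delta\in[0,1)$.
\end{enumerate}
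\end{definition}

\begin{assumption}\label{as:cost}
(Stage Costs). There are $\underline M,\overline M>0$ and $s\ge1$ such that every sequence in $\mathcal C$ satisfies, for all $t,x,u$,
\begin{equation}
\underline M\|x\|^s\le c_t(x,u)\le\overline M\big(\|x\|^s+\|u\|^s\big).
\label{eq:cost}
\end{equation}
\end{assumption}

\begin{assumption}\label{as:dyn}
(System Dynamics). There is a policy $\overline\mu$ with gains $\overline K_t$ such that
\begin{enumerate}[i.]
\item its closed loop is exponentially stable;
\item for some $M>0$ and some sequence in $\mathcal C$, $c_t(x,-\overline K_tx)\le M\|x\|^s$ for all $t,x$.
\end{enumerate}
\end{assumption}

\subsection{Relation to the Original Assumptions}

Assumption \ref{as:cost} is Assumption 2.7 of \citep{karapetyan2022}. The latter has separate exponents on the two sides of \eqref{eq:cost}, but they coincide: set $u=0$ and let $\|x\|$ tend to $0$ and to $\infty$. Assumption \ref{as:dyn}.i is their Assumption 2.5.i.

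Assumption \ref{as:dyn}.ii is automatic when $\mathcal C$ consists of all sequences satisfying \eqref{eq:cost}, which is the class named in their definition of linear regret. Indeed, that class contains $c_t(x,u)=\underline M\|x\|^s$. It also holds for any smaller class if the gains $\overline K_t$ are bounded, with $M=\overline M(1+\sup_t\|\overline K_t\|^s)$. The original proof bounds the benchmark through this same inequality.

We omit their two remaining hypotheses. One is that every $F_t$ has full rank. The other is the non-chaos condition, which they note can be relaxed: $\|\Phi(T,0)\|$ either has a limit in $[0,\infty]$ or has positive and finite lower and upper limits.

\section{Main Results}

We begin with an example showing that Assumption \ref{as:dyn}.ii cannot be omitted for an arbitrary class $\mathcal C$. The proofs that follow do not depend on it.

\begin{example}
Let $\mathcal C$ contain only $c_t(x,u)=\|x\|^2+u^2$, and let
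\[
A_t=\begin{bmatrix}1/2&0\\2^t&1/4\end{bmatrix},\qquad
B_t=\begin{bmatrix}0\\2^{-t}\end{bmatrix}.
\]
The unbounded gains $\overline K_t=[\,4^t\;\;0\,]$ give the closed-loop matrix $\operatorname{diag}(1/2,1/4)$, so Assumption \ref{as:dyn}.i holds. For the policy $K_t=0$, every $F_t$ is invertible and $\|\Phi(T,0)\|\to4/3$. This policy thus meets both omitted hypotheses and is not asymptotically stabilizing.

It has linear regret nevertheless. Let $(y_t,z_t)$ be its state for an admissible pair, and put $S=X+2W$. By induction, $|y_t|\le S$ and $|z_t|\le2^tS$. An input $\boldsymbol u$ leaves $y_t$ unchanged and adds $e_t=\sum_{k<t}4^{k+1-t}2^{-k}u_k$ to $z_t$. It therefore lowers the cost by at most
\[
2\sum_{t=1}^T|z_t||e_t|-\sum_{k=0}^{T-1}u_k^2
\le\sum_{k=0}^{T-1}\big(8S|u_k|-u_k^2\big)\le16S^2T .
\]
\end{example}

\subsection{Linear Time-Varying Systems}

The first theorem is the easy direction. It is Theorem 3.2 of \citep{karapetyan2022}, without the summability hypothesis on $\|\Phi(t,0)\|$ and with the bound on the gains made explicit.

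\begin{theorem}\label{th:converse}
Let Assumption \ref{as:cost} hold. If $\sup_t\|K_t\|<\infty$ and \eqref{eq:loop} is BIBS stable, then $\mu$ has linear regret.
\end{theorem}

\begin{proof}
For $t\ge1$ we have $x_t=\Phi(t,1)F_0x_0+\sum_{k=1}^t\Phi(t,k)w_{k-1}$, so $\|x_t\|\le H(\|F_0\|X+W)$. By \eqref{eq:cost} and the bound on the gains, all stage costs of $\mu$ are at most one constant. Since $J_T^\star\ge0$, the regret is at most $T+1$ times this constant.
\end{proof}

The bound on the gains is needed. Take $A_t=1/2$, $B_t=0$, $K_t=t$ and $c_t=x^2+u^2$. The loop is exponentially stable, but for $x_0=0$ and $w_t=W$ the regret is at least $W^2\sum_{t=1}^{T-1}t^2$.

We now turn to the main theorem, which contains Theorem 3.3 of \citep{karapetyan2022}.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:cost} and \ref{as:dyn} hold. If the policy $u_t=-K_tx_t$ has linear regret, then \eqref{eq:loop} is asymptotically stable. More precisely, with $r=\min\{X,W\}$, there are $C>0$ and $q>1$ such that
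\begin{equation}
\|\Phi(T,t_0)\|\le r^{-1}(CT)^{1/s}\,q^{\,t_0-T/2}\qquad\text{for all }T>t_0\ge0 .
\label{eq:decay}
\end{equation}
\end{theorem}

\begin{proof}
\emph{The state is bounded on average.} Use the costs from Assumption \ref{as:dyn}.ii. By exponential stability, the state under $\overline\mu$ has norm at most $R:=dX+dW/(1-\delta)$. Hence $J_T^\star\le MR^s(T+1)$, and so $J_T^\mu\le C_0+C_wT+MR^s(T+1)$. By the lower bound in \eqref{eq:cost}, there is $C>0$ such that every admissible trajectory of \eqref{eq:loop} satisfies
\begin{equation}
\sum_{t=1}^T\|x_t\|^s\le CT\qquad\text{for all }T\ge1 .
\label{eq:average}
\end{equation}

\emph{Amplify and count.} Put $L=(2C)^{1/s}$ and $q=1+W/L$. Fix $T>t_0$ and $v$ with $\|v\|=r$. Arrange that $x_{t_0}=v$, either as the initial state if $t_0=0$, or by resting at the origin and applying $w_{t_0-1}=v$. For $t\ge t_0$, choose
\begin{equation}
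w_t=\begin{cases}(W/L)\,F_tx_t&\text{if }\|F_tx_t\|\le L,\\ 0&\text{otherwise.}\end{cases}
\label{eq:rule}
\end{equation}
This defines an admissible disturbance sequence. A step of the first kind gives $x_{t+1}=qF_tx_t$, and a step of the second kind gives $x_{t+1}=F_tx_t$. Thus
\[
x_T=q^N\,\Phi(T,t_0)v,
\]
where $N$ is the number of steps of the first kind among $t_0,\dots,T-1$. Each step of the second kind has $\|x_{t+1}\|^s>2C$, so by \eqref{eq:average} there are at most $T/2$ of them. Hence $N\ge T/2-t_0$. Since \eqref{eq:average} also gives $\|x_T\|^s\le CT$,
\[
\|\Phi(T,t_0)v\|=q^{-N}\|x_T\|\le(CT)^{1/s}\,q^{\,t_0-T/2}.
\]
This is \eqref{eq:decay}, and its right-hand side tends to zero as $T\to\infty$.
\end{proof}

\begin{remark}
The proof tolerates superlinear regret. Suppose that the regret is $O(T^p)$, uniformly over admissible data, with $1\le p<s+1$. Then \eqref{eq:average} holds with $C=C'T^{p-1}$ for some $C'>0$. The count uses \eqref{eq:average} only at the horizon $T$, so \eqref{eq:decay} holds with this $C$ and with $q=1+W(2C')^{-1/s}T^{-(p-1)/s}$. The bound still tends to zero, because $T\log q$ grows like a positive power of $T$. For quadratic costs, any $p<3$ therefore suffices. The range of $p$ is sharp: for $A_t=B_t=1$ and $K_t=0$, we have $|x_t|\le X+Wt$, so the regret is $O(T^{s+1})$ although the loop is not asymptotically stable.
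\end{remark}

\begin{remark}
The decay need not be uniform in $t_0$. Let $B_t=1$ and $K_t=0$. Let $A_t=1$ if $4^j\le t<4^j+j$ for some $j\ge1$, and $A_t=0$ otherwise. Assumption \ref{as:dyn} holds with $\overline K_t=A_t$. For $t\ge1$ we have $|x_t|\le W$, except at the $j$ times following each $4^j$, where $|x_t|\le(j+1)W$. The cost, and hence the regret, is linear in $T$. However, $\Phi(4^j+j,k)=1$ for $4^j\le k\le4^j+j$, so the loop is neither exponentially nor BIBS stable.
\end{remark}

\subsection{Linear Time-Invariant Systems}

Now let $A_t=A$, $B_t=B$, $K_t=K$ and $F=A-BK$. Theorem 3.4 of \citep{karapetyan2022} follows from the two theorems above.

\begin{theorem}
Let Assumptions \ref{as:cost} and \ref{as:dyn}.i hold. The policy $u_t=-Kx_t$ has linear regret if and only if $x_{t+1}=Fx_t$ is asymptotically stable.
\end{theorem}

\begin{proof}
If $F^t\to0$, then $\|F^k\|\le1/2$ for some $k\ge1$, so $\|F^t\|$ decays geometrically. The loop is then BIBS stable, and Theorem \ref{th:converse} applies.

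For the other direction, Theorem \ref{th:main} applies as soon as some constant gain $\overline K$ has $\rho(A-B\overline K)<1$, since such a gain satisfies both parts of Assumption \ref{as:dyn}. By the stabilizability test of \citet{hautus1970}, such a gain exists unless $\xi A=\lambda\xi$ and $\xi B=0$ for some complex row vector $\xi\ne0$ and some $|\lambda|\ge1$. In that case $\xi x_t=\lambda^t\xi x_0$ under every policy when $\boldsymbol w=0$, which Assumption \ref{as:dyn}.i excludes.
\end{proof}

\section{Numerical Example}

To illustrate the rule \eqref{eq:rule}, we take the marginally stable loop $F=\operatorname{diag}(1,1/2)$ from the numerical example of \citep{karapetyan2022}, with $s=2$, $X=W=1$, $t_0=0$ and $v=[\,1\;\;0\,]^\top$. To test \eqref{eq:average} with $C=8$, the rule uses $L=4$ and $q=5/4$. It amplifies the state seven times, reaching $\|x_7\|=(5/4)^7\approx4.77$, and then stops. At that point $\sum_{t=1}^7\|x_t\|^2\approx60.4$ already exceeds $7C=56$. Any other value of $C$ fails as well: the state settles above $L$, so the average of $\|x_t\|^2$ eventually exceeds $2C$.

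\section{Conclusions}

We proved that linear regret implies asymptotic stability using one disturbance rule and one count. The argument needs the bounds on the stage costs and an exponentially stabilizing feedback whose cost is dominated by its state. It needs neither invertibility nor any prior restriction on the limiting behaviour of the state transition matrices, and it gives an explicit decay rate. The closed loop must be linear, so that the amplifications factor out of the trajectory. Adaptive policies, whose gains depend on past states, would require a substitute for this step.

\end{document}
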